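\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Robustness to Small Noise Forces Memory-loss:\\
Three Results on Driven Systems \& Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must a system that computes reliably with a noisy input forget its internal
state? Manjunath proved that memory-loss, in the form of the echo state
property, is equivalent to stability with respect to the input. His theorem
assumes that some input already induces memory-loss, and it counts two inputs as
close even when they differ arbitrarily in the remote past. We address both
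restrictions. We first characterize stability in his sense for every driven
system on a compact metric space. We then prove, under a controllability
condition, that memory-loss is equivalent to stability of trajectories under
perturbations that are small at all times. This holds for almost every
realization of any stationary input and, in a time-uniform form, for every
bounded input. Finally, using the Ax--Schanuel theorem, we verify the condition
for every $\tanh$ recurrent network whose input matrix is nonzero and whose
reservoir matrix is invertible and avoids finitely many explicit hyperplanes.
\end{abstract}

\section{Introduction}

A device that computes with a stream of stimuli, whether a neural circuit or a
photonic chip, never receives exactly the same stream twice. It is useful only
if a faint noise in the stream has a faint effect on its response, however long
it has been running. One way to achieve this is to forget, so that old errors
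fade along with old states. This article asks whether there is any other way.

Forgetting has been formalized as fading memory \cite{BC} and as the echo state
property \cite{Jaeger}, on which reservoir computing rests. We use the
input-specific version of \cite{MJ}. A \emph{driven system} is a continuous map
$g:U\times X\to X$, where $U$ is a topological space of input values and $X$ is
a compact metric space of states. A \emph{solution} for an input
$\bar u=(u_n)_{n\in\Z}$ is a sequence with $x_{n+1}=g(u_n,x_n)$ for all
$n\in\Z$. The system has the \emph{echo state property} (ESP) with respect to
(w.r.t.) $\bar u$ if there is exactly one solution, and it is
\emph{contractible} if it has the ESP w.r.t.\ some input. Let $X_n(\bar u)$ be
the set of values taken by solutions at time $n$. Following \cite{M20}, we call
$X_0(\bar u)$ the \emph{encoding} and $\{X_n(\bar u)\}_{n\in\Z}$ the
\emph{representation} of $\bar u$.

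The main theorem of Manjunath \cite[Theorem 1]{M20} concerns contractible
systems that are also \emph{open}, meaning that $X$ is connected and no
$g(u,\cdot)$ sends an uncountable set to a point. For these, the ESP w.r.t.\
$\bar u$ is equivalent to continuity at $\bar u$ of the encoding, and of the
representation, in the product topology. A global version appears in \cite{M22}.
The most general results we know of are those of Ortega and Rossmannek
\cite{OR1} (see also \cite{OR2}). Without openness or contractibility, they show
that the set of solutions depends continuously on the input at generic inputs,
and that the number of solutions is the least possible wherever it does so.

Two questions remain. First, which inputs are stable when $g$ is not
contractible? If $X$ is connected, every input then has infinitely many
solutions, so counting cannot decide. Second, does a failure of the ESP make the
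system sensitive to \emph{small} perturbations? The discontinuity in \cite{M20}
is produced by replacing the whole remote past of the input with another signal,
which for a neural network is one large enough to saturate the neurons. The
topologies in \cite{OR1} are required to treat such a replacement as small, and
this excludes the supremum norm. Yet the experiment in \cite[Fig.~3]{M20} shows
sensitivity to noise of amplitude $10^{-3}$, for which discontinuity is offered
in \cite{M22} as a plausible explanation. Ceni et al.\ \cite{Ceni} have shown
that the product and uniform metrics lead to different stability properties for
their echo index.

Control theory offers related implications. Incremental input-to-state stability
\cite{Angeli} gives robustness and fading memory \cite{Bainier}, but the
forgetting of initial states is part of its definition. Fromion et al.\
\cite{Fromion} derive asymptotic stability from a finite incremental $L^2$ gain,
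under reachability and observability assumptions. Below we assume only
continuity in the supremum norm at the input in question, with no rate.

Section~\ref{Sec_Results} describes our three results and gives examples that
mark their limits. Section~\ref{Sec_MD} contains the formal statements and the
proofs. Section~\ref{Sec_Discussion} discusses consequences and what remains
open.

\section{Three Results on Input Stability} \label{Sec_Results}

Our principal example is the recurrent neural network (RNN)
\begin{equation} \label{eqn_RNN}
g(u,x)=\tanh(Au+\alpha Bx+b),\qquad u\in\R^M,\quad x\in X=[-1,1]^N,
\end{equation}
where $\tanh$ acts on each coordinate, $A$ is the input matrix, $B$ is the
reservoir matrix, $\alpha\neq0$ is a scaling and $b$ is a bias.

We measure stability as in the experiment mentioned above. Start two copies of
the system in the same state at the same time, and feed one with $\bar u$ and
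the other with an input that is always within $r$ of $\bar u$. Let
$\mu_n(\bar u,r)$ be the supremum of the discrepancies that can arise at time
$n$. We call $g$ \emph{noise-stable} at $\bar u$ if $\mu_0(\bar u,r)\to0$ as
$r\to0$, and \emph{uniformly noise-stable} at $\bar u$ if
$\sup_n\mu_n(\bar u,r)\to0$. We call a system on a connected state space
\emph{steerable} if, roughly, the input acts at every state, and along each
input the linearized system is controllable from all initial states outside a
totally disconnected set. The following results are proved as
Theorems~\ref{Thm_1}, \ref{Thm_2} and \ref{Thm_3}.

\medskip\noindent
{\bf (R1).} For any driven system, the representation is continuous at $\bar u$
if and only if the system induced by $g$ on the closure of its family of
encodings has the ESP w.r.t.\ $\bar u$.

\medskip\noindent
{\bf (R2).} Let $g$ be steerable, contractible or not. For almost every
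realization of any stationary input, the ESP is equivalent to noise-stability.
For every bounded input, the time-uniform ESP is equivalent to uniform
noise-stability, and the ESP itself is equivalent to stability of trajectories
in the product topology under perturbations of any prescribed amplitude $r>0$.

\medskip\noindent
{\bf (R3).} The RNN \eqref{eqn_RNN} is steerable whenever $A\neq0$ and $B$ is
\emph{synchrony-free}, that is, invertible and unable to sustain a pattern of
equal, opposite or zero coordinates.
\medskip

Result {\bf (R1)} is elementary. It removes both hypotheses of
\cite[Theorem 1]{M20} and contains that theorem. It also shows that the
continuity points do not change when $U$ is given the discrete topology, so this
notion of stability cannot detect whether a perturbation has small amplitude.
Results {\bf (R2)} and {\bf (R3)} are the main contribution. The condition on
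$B$ holds with probability one for a random matrix with a density, and for
almost all invertible matrices on any strongly connected aperiodic wiring
(Lemma~\ref{Lemma_Generic}). It involves neither $\alpha$ nor the input, and a
single neuron receiving the input is enough.

For small noise one has to compare trajectories rather than encodings. Consider
the neuron $g(u,x)=\tanh(2x+u)$, which is open, contractible and steerable. For
$|u|\le1/10$ it is increasing in $x$ and maps each of $[1/2,1]$ and $[-1,-1/2]$
into itself with slope less than $0.98$. For inputs of amplitude at most $1/10$,
the set $X_n$ is therefore an interval containing $[-1/2,1/2]$ whose endpoints
depend continuously on the input. Thus \cite[Theorem 1]{M20} becomes false if
one merely substitutes the supremum norm for the product topology. The
trajectories do reveal the instability: the constant input $r>0$ drives the
state $0$ beyond $1/2$, so $\mu_0(\bar0,r)\ge1/2$ for all $r>0$.

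Within the class of systems treated in \cite{M20}, noise-stability is strictly
weaker than continuity of the encoding. It follows from that continuity, through
the ESP and Lemma~\ref{Lemma_Basic}. To see that the converse fails, take
$U=\R$, $X=[0,1]$ and
\[
g(u,x)=x-h(x-u^2),
\]
where $h$ is smooth, $h=0$ on $(-\infty,0]$ and $0<h'<1$ on $(0,\infty)$. This
is a smooth relative of the peak-hold operator of \cite{BC}. It is injective in
$x$ and has the ESP w.r.t.\ the zero input. Since $g(u,x)-g(v,y)$ is a convex
combination of $x-y$ and $u^2-v^2$, we have
$\mu_n(\bar u,r)\le r(2\|\bar u\|_\infty+r)$ for every bounded input. Yet
$g(2,\cdot)$ is the identity, so the ESP fails for the constant input $2$. Hence
{\bf (R2)} derives memory-loss from a weaker kind of stability, and
steerability cannot be replaced in it by the hypotheses of \cite{M20}.

Some condition on $B$ beyond invertibility is needed as well. Let $A=(1,0)^T$,
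$\alpha=1$ and $b=0$. With $B=\operatorname{diag}(1/2,2)$ the network never has
the ESP, although $\mu_n(\bar u,r)\le2r$. With
$B=\left(\begin{smallmatrix}2&4\\1&8\end{smallmatrix}\right)$, on the other
hand, {\bf (R2)} and {\bf (R3)} apply by Lemma~\ref{Lemma_Generic}. This last
network is not contractible, because the two regions where the second coordinate
is at least $1/2$ or at most $-1/2$ are invariant under all inputs.

\section{Formal Statements and Proofs} \label{Sec_MD}

The spaces $U$ and $X$ are nonempty. Sequence spaces carry the product topology,
and $\sigma$ is the shift, $(\sigma\bar u)_n=u_{n+1}$. Put $g_u=g(u,\cdot)$. For
a word $w=(w_0,\dots,w_{L-1})$ put $g_w=g_{w_{L-1}}\circ\dots\circ g_{w_0}$, and
for $m\le n$ put $\phi_{\bar u}(n,m,x)=g_{(u_m,\dots,u_{n-1})}(x)$, the empty
word giving the identity. Since $X$ is compact,
$\bar u\mapsto\phi_{\bar u}(n,m,\cdot)$ is continuous into $C(X,X)$ with the
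uniform metric. Let $\mathsf H_X$ be the compact space of nonempty closed
subsets of $X$ with the Hausdorff metric. We recall from \cite{MJ,M20} that
\begin{equation} \label{eqn_Xn}
X_n(\bar u)=\bigcap_{m\le n}\phi_{\bar u}(n,m,X)
=\lim_{m\to-\infty}\phi_{\bar u}(n,m,X),\qquad
\phi_{\bar u}(n,m,X_m(\bar u))=X_n(\bar u),
\end{equation}
the limit being a decreasing one in $\mathsf H_X$. The ESP w.r.t.\ $\bar u$
holds exactly when every $X_n(\bar u)$ is a singleton. We write $\mathcal R_n$
for the family of all responses at time $n$,
\[
\mathcal R_n=\{\bar v\mapsto\phi_{\bar v}(n,m,x)\ :\ m\le n,\ x\in X\}.
\]

Let $\mathsf K$ be the closure in $\mathsf H_X$ of
$\{X_0(\bar v):\bar v\in U^\Z\}$. By \eqref{eqn_Xn}, each $g_u$ maps encodings
to encodings. Hence $\hat g(u,Y)=g_u(Y)$ defines a driven system with state
space $\mathsf K$. We mark the objects belonging to it with a hat. The first
theorem is the formal version of {\bf (R1)}.

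\begin{Theorem}[Continuity for arbitrary driven systems] \label{Thm_1}
Let $g$ be any driven system, and let $\mathcal C$ be the set of inputs at which
its representation is continuous.
\begin{enumerate}
\item[(i)] The map $X_n(\cdot)$ is continuous at $\bar u$ if and only if
$\hat X_n(\bar u)$ is a singleton. Thus $\bar u\in\mathcal C$ if and only if
$\hat g$ has the ESP w.r.t.\ $\bar u$.
\item[(ii)] The set $\mathcal C$ is dense, and it is unchanged if $U$ is given
the discrete topology.
\item[(iii)] The set $\mathcal C$ equals the set of inputs w.r.t.\ which $g$ has
the ESP if and only if $g$ is contractible. In that case $X_n(\cdot)$ is
continuous at $\bar u$ exactly when $X_n(\bar u)$ is a singleton.
\end{enumerate}
\end{Theorem}

For an open system the ESP holds as soon as $X_0(\bar u)$ is a singleton, so
(iii) recovers \cite[Theorem 1]{M20}. The splicing of inputs in the proof comes
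from \cite{M20}, and the density in (ii) parallels the genericity theorem of
\cite{OR1}. We first record the familiar direction, from memory-loss to
stability.

\begin{Lemma} \label{Lemma_Basic}
Suppose $X_n(\bar u)$ is a singleton. For every $\epsilon>0$ there are $k\ge0$
and a neighborhood $O$ of $\bar u$ such that
$\bigcup_{\bar v\in O}\phi_{\bar v}(n,n-k,X)$ has diameter less than $\epsilon$.
Consequently $X_n(\cdot)$ is continuous, and $\mathcal R_n$ is equicontinuous,
at $\bar u$.
\end{Lemma}

\begin{proof}
By \eqref{eqn_Xn}, choose $k$ with $\diam\phi_{\bar u}(n,n-k,X)<\epsilon/3$.
Choose $O$ so that $\phi_{\bar v}(n,n-k,\cdot)$ is uniformly within $\epsilon/3$
of $\phi_{\bar u}(n,n-k,\cdot)$ for $\bar v\in O$. The union then has diameter
less than $\epsilon$. It contains $X_n(\bar v)$ and $\phi_{\bar v}(n,m,x)$ for
all $\bar v\in O$, $m\le n-k$ and $x\in X$. The finitely many remaining values
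of $m$ are handled by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_1}]
(i) Let $Z_m$ be the set of inputs that agree with $\bar u$ from time $m$ on. As
$\bar v$ ranges over $Z_m$, the set $X_m(\bar v)$ ranges over all encodings. By
\eqref{eqn_Xn} and compactness, $\hat\phi_{\bar u}(n,m,\mathsf K)$ is therefore
the closure of $\{X_n(\bar v):\bar v\in Z_m\}$. Every neighborhood of $\bar u$
contains some $Z_m$. So if $X_n(\cdot)$ is continuous at $\bar u$, the diameters
of these closures tend to zero and $\hat X_n(\bar u)$ is a singleton. For the
converse, apply Lemma~\ref{Lemma_Basic} to $\hat g$ and note that
$X_n(\bar v)\in\hat\phi_{\bar v}(n,n-k,\mathsf K)$ for all $\bar v$ and $k$.

(ii) Neither $\mathsf K$ nor the solutions of $\hat g$ depend on the topology of
$U$, so the second claim follows from (i). When $U$ is discrete, $U^\Z$ is
completely metrizable. Each $X_n(\cdot)$ is a pointwise limit of continuous maps
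into a compact metric space, and so is continuous on a residual set by Baire's
theorem \cite[24.14]{Kechris}. Hence $\mathcal C$ is dense in this topology, and
therefore in the original, coarser one.

(iii) If the two sets are equal, then $g$ is contractible by (ii). Suppose now
that $g$ is contractible. Then some element of $\mathsf K$ is a one-point subset
of $X$, and the same holds for each $\hat\phi_{\bar u}(n,m,\mathsf K)$. The
one-point sets form a compact subset of $\mathsf H_X$, so one of them belongs to
$\hat X_n(\bar u)$. Also $X_n(\bar u)\in\hat X_n(\bar u)$. By (i), continuity of
$X_n(\cdot)$ at $\bar u$ forces $X_n(\bar u)$ to be a singleton. The reverse
implication is in Lemma~\ref{Lemma_Basic}.
\end{proof}

We turn to small noise. From now on $U\subset\R^M$ is open, $X\subset\R^N$ is
compact and connected, and $g$ is the restriction of a $C^1$ map
$U\times\R^N\to\R^N$. An input is \emph{bounded} if its values lie in a compact
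subset of $U$. Define the tube
$T_r(\bar u)=\{\bar v\in U^\Z:\sup_k|v_k-u_k|\le r\}$ and
\[
\mu_n(\bar u,r)=\sup\{|\phi_{\bar v}(n,m,x)-\phi_{\bar u}(n,m,x)|\ :\
\bar v\in T_r(\bar u),\ m\le n,\ x\in X\}.
\]
Then $\mu_n(\bar u,r)=\mu_0(\sigma^n\bar u,r)$. The function $\mu_0(\cdot,r)$ is
lower semicontinuous, because a perturbation of $\bar u$ on a finite window can
be added to any nearby input with nearly the same effect. We say that $g$ has
the \emph{uniform ESP} w.r.t.\ $\bar u$ if
$\sup_n\diam\phi_{\bar u}(n,n-k,X)\to0$ as $k\to\infty$.

Let $\omega=(\omega_0,\omega_1,\dots)$ be a sequence in $U$. A state $x\in\R^N$
is \emph{regular} for $\omega$ if, for some $L$, the derivative of
$w\mapsto g_w(x)$ has rank $N$ at $w=(\omega_0,\dots,\omega_{L-1})$. Otherwise
it is \emph{singular}. The regular states form an open set. We call $g$
\emph{steerable} if
\begin{enumerate}
\item[(S1)] for every $\omega$, the set of singular states in $X$ has no
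connected subset with more than one point, and
\item[(S2)] for every $x\in X$, the map $g(\cdot,x)$ is not constant on any
nonempty open subset of $U$.
\end{enumerate}
The next theorem is the formal version of {\bf (R2)}.

\begin{Theorem}[Memory-loss and stability under small noise] \label{Thm_2}
Let $g$ be steerable.
\begin{enumerate}
\item[(i)] Let $\mathbb P$ be any shift-invariant Borel probability measure on
$U^\Z$. For $\mathbb P$-almost every $\bar u$,
\[
g\text{ has the ESP w.r.t.\ }\bar u\iff\lim_{r\to0}\mu_0(\bar u,r)=0.
\]
In particular, this holds for every periodic input.
\item[(ii)] For every bounded $\bar u$,
\[
g\text{ has the uniform ESP w.r.t.\ }\bar u\iff
\lim_{r\to0}\ \sup_n\mu_n(\bar u,r)=0.
\]
\item[(iii)] Let $\bar u$ be bounded and $r>0$. Then $g$ has the ESP w.r.t.\
$\bar u$ if and only if every $\mathcal R_n$, restricted to $T_r(\bar u)$ with
the product topology, is equicontinuous at $\bar u$.
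\end{enumerate}
\end{Theorem}

The proof rests on two lemmas. In both we consider an input $\bar u$ and
integers $t_1>t_2>\cdots$ such that
\begin{equation} \label{eqn_omega}
\omega_k:=\lim_{j\to\infty}u_{t_j+k}\quad\text{exists in $U$ for every }k\ge0.
\end{equation}
Every bounded input admits such times.

\begin{Lemma}[Small perturbations merge nearby states] \label{Lemma_Merge}
Let $g$ be steerable and assume \eqref{eqn_omega}. Let $r>0$, and let
$C\subset X$ be a compact, possibly empty, set of states regular for $\omega$.
There are integers $L,J$ and a number $\eta>0$ with the following property. If
$j\ge J$ and $y,y'\in X$ satisfy $|y-y'|<\eta$, then
\[
\phi_{\bar v}(t_j+L,t_j,y)=\phi_{\bar v'}(t_j+L,t_j,y')
\]
for some $\bar v,\bar v'\in T_r(\bar u)$ that agree with $\bar u$ outside
$[t_j,t_j+L)$. If $y'\in C$, one can take $\bar v'=\bar u$.
\end{Lemma}

\begin{proof}
We compare words by the largest distance between corresponding letters. Fix
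$x\in X$. We claim there is a word $w^*$, of some length $L_x$ and within $r/3$
of the initial segment of $\omega$, at which $w\mapsto g_w(x)$ has rank $N$. If
$x$ is regular, take an initial segment of $\omega$ itself. If not, consider the
image under $g(\cdot,x)$ of a small ball about $\omega_0$. It is connected, and
by (S2) it has more than one point. By (S1) it contains a state $g(w^*_0,x)$
that is regular for $(\omega_1,\omega_2,\dots)$, and we take
$w^*=(w^*_0,\omega_1,\dots,\omega_{L_x-1})$ with a suitable $L_x$.

The map $(w,y)\mapsto(g_w(y),y)$ is a submersion at $(w^*,x)$, so it sends
neighborhoods of this point onto neighborhoods of $(g_{w^*}(x),x)$. Hence there
are an open ball $O_x$ about $x$ and a neighborhood $W_x$ of $w^*$ such that,
for all $y,y'\in O_x$ and $w'\in W_x$, the equation $g_w(y)=g_{w'}(y')$ has a
solution $w\in U^{L_x}$ within $r/3$ of $w^*$. If $x$ is singular, shrink $O_x$
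so that it misses $C$.

For large $j$ the word $(u_{t_j},\dots,u_{t_j+L_x-1})$ is within $r/3$ of the
initial segment of $\omega$, and it lies in $W_x$ if $x$ is regular. Let $w'$ be
this word if $x$ is regular, and let $w'=w^*$ otherwise. Overwriting $\bar u$ on
$[t_j,t_j+L_x)$ with $w$ and with $w'$ gives $\bar v,\bar v'\in T_r(\bar u)$
whose trajectories from $y$ and $y'$ coincide from time $t_j+L_x$ on. Now cover
$X$ by finitely many balls $O_x$. Let $\eta$ be a Lebesgue number of the cover,
$L$ the largest $L_x$, and $J$ large enough for all these balls. A ball that
meets $C$ has a regular center, which gives the last assertion.
\end{proof}

The second lemma shows that, without memory-loss, widely spaced small
perturbations can add up to a large displacement. It is close in spirit to
Akin's study of chain continuity \cite{Akin}, where a single map is subject to
arbitrary small errors in the state. The use of Ramsey's theorem to produce an
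idempotent is a standard device from semigroup theory.

\begin{Lemma}[Recurrent stability forces memory-loss] \label{Lemma_Core}
Let $g$ be steerable and assume \eqref{eqn_omega}. If
$\mu(r):=\sup_j\mu_{t_j}(\bar u,r)\to0$ as $r\to0$, then $g$ has the ESP
w.r.t.\ $\bar u$.
\end{Lemma}

\begin{proof}
Passing to a subsequence, assume $t_{j-1}-t_j\ge j$. This inequality and the
hypotheses survive passage to further subsequences. For $i<j$ put
$f_{ij}=\phi_{\bar u}(t_i,t_j,\cdot):X\to X$.

\emph{Step 1: the maps $f_{ij}$ are uniformly equicontinuous.} Given $r>0$,
apply Lemma~\ref{Lemma_Merge} with $C=\emptyset$. Let $j\ge\max(J,L)$, $i<j$ and
$|y-y'|<\eta$. Since $t_i\ge t_j+L$, the two perturbed trajectories coincide at
time $t_i$. Each is then within $\mu(r)$ of the unperturbed trajectory with the
same initial state, so $|f_{ij}(y)-f_{ij}(y')|\le2\mu(r)$. Only finitely many
pairs $(i,j)$ are left, and their maps are uniformly continuous.

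\emph{Step 2: an idempotent limit.} By the Arzel\`a--Ascoli theorem the $f_{ij}$
lie in a compact subset of $C(X,X)$. For each $q\ge1$, split this set into
finitely many pieces of diameter at most $1/q$, and color the pair $i<j$ by the
piece containing $f_{ij}$. Ramsey's theorem gives infinite sets
$S_1\supset S_2\supset\cdots$ such that $\{f_{ij}:i,j\in S_q,\ i<j\}$ has
diameter at most $1/q$. Passing to a diagonal subsequence, we obtain
$\rho\in C(X,X)$ with
\begin{equation} \label{eqn_rho}
\lim_{i\to\infty}\ \sup_{j>i}\|f_{ij}-\rho\|_\infty=0.
\end{equation}
From $f_{i,i+2}=f_{i,i+1}\circ f_{i+1,i+2}$ we get $\rho\circ\rho=\rho$. Thus
$\rho$ fixes each point of the compact connected set $E=\rho(X)$.

\emph{Step 3: $E$ is a single point.} Suppose not. By (S1), $E$ contains a state
$c$ that is regular for $\omega$. In a continuum with more than one point, every
neighborhood of a point contains a subcontinuum with more than one point through
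that point \cite[Corollary 5.5]{Nadler}. So there is a compact connected set
$C\subset E$ of regular states that contains $c$ and some $c'\ne c$. Choose $r$
with $\mu(r)<|c-c'|/2$. Take $L,J,\eta$ from Lemma~\ref{Lemma_Merge} for this
$r$ and $C$, decreasing $\eta$ so that $\eta<|c-c'|/2$. Since $C$ is connected,
it contains points $c=c_0,c_1,\dots,c_\nu=c'$ with $|c_l-c_{l+1}|<\eta/2$. By
\eqref{eqn_rho}, fix $i\ge\max(J,L)$ such that $\|f_{kj}-\rho\|_\infty<\eta/2$
whenever $i\le k<j$.

We build a perturbed trajectory starting from $c_0$ at time $t_{i+\nu}$. Suppose
that, for some $l<\nu$ and $j=i+\nu-l$, its state $y$ at time $t_j$ is within
$\eta/2$ of $c_l$. Then $|y-c_{l+1}|<\eta$ and $c_{l+1}\in C$. By
Lemma~\ref{Lemma_Merge}, a perturbation of size at most $r$ on
$[t_j,t_j+L)\subset[t_j,t_{j-1})$ moves it onto the unperturbed trajectory of
$c_{l+1}$. Its state at time $t_{j-1}$ is then $f_{j-1,j}(c_{l+1})$, which is
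within $\eta/2$ of $\rho(c_{l+1})=c_{l+1}$.

The $\nu$ perturbations occupy disjoint windows, so together they define an
input in $T_r(\bar u)$. At time $t_i$ the perturbed state is within $\eta/2$ of
$c'$, whereas the unperturbed state $f_{i,i+\nu}(c)$ is within $\eta/2$ of $c$.
Hence $\mu(r)\ge|c-c'|-\eta>|c-c'|/2$, a contradiction.

\emph{Step 4: the ESP.} By Step 3 and \eqref{eqn_rho},
$\diam f_{i,i+1}(X)\to0$. For fixed $k$ and all $i>k$ we have
$X_{t_k}(\bar u)\subset f_{ki}(f_{i,i+1}(X))$, so $X_{t_k}(\bar u)$ is a
singleton by Step 1. By \eqref{eqn_Xn}, every $X_n(\bar u)$ is an image of one
of these sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_2}]
(i) Let $G$ be the Borel set of inputs with $\mu_0(\bar u,1/q)\to0$ as
$q\to\infty$. Every neighborhood of an input contains a tube about it, so by
Lemma~\ref{Lemma_Basic} every input with the ESP lies in $G$. Conversely, let
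$\epsilon>0$. Egorov's theorem and inner regularity on the Polish space $U^\Z$
give a compact $G'\subset G$, with $\mathbb P(G\setminus G')<\epsilon$, on which
the convergence is uniform. By Poincar\'e recurrence for $\sigma^{-1}$, almost
every $\bar u\in G'$ has times $t_1>t_2>\cdots$ with $\sigma^{t_j}\bar u\in G'$.
Since $G'$ is compact, a subsequence satisfies \eqref{eqn_omega}. Also
$\sup_j\mu_{t_j}(\bar u,r)\le\sup_{G'}\mu_0(\cdot,r)\to0$, so
Lemma~\ref{Lemma_Core} gives the ESP. As $\epsilon$ is arbitrary, the ESP holds
almost everywhere on $G$. For a periodic input, take the uniform measure on its
shifts.

(ii) ($\Longrightarrow$) Given $\epsilon>0$, choose $k$ with
$\diam\phi_{\bar u}(n,n-k,X)<\epsilon$ for all $n$. By uniform continuity on
compact sets there is $r>0$ such that
$|\phi_{\bar v}(n,m,x)-\phi_{\bar u}(n,m,x)|<\epsilon$ whenever
$\bar v\in T_r(\bar u)$, $x\in X$ and $n-m\le k$. If $n-m>k$, this estimate for
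the last $k$ steps puts $\phi_{\bar v}(n,m,x)$ within $\epsilon$ of the set
$\phi_{\bar u}(n,n-k,X)$, which contains $\phi_{\bar u}(n,m,x)$. Hence
$\mu_n(\bar u,r)\le2\epsilon$ for all $n$.

($\Longleftarrow$) Let $\Omega$ be the closure of $\{\sigma^n\bar u:n\in\Z\}$, a
compact shift-invariant set of bounded inputs. By lower semicontinuity,
$\mu_k(\bar v,r)\le\sup_n\mu_n(\bar u,r)$ for all $\bar v\in\Omega$ and
$k\in\Z$. Lemma~\ref{Lemma_Core} gives the ESP w.r.t.\ every $\bar v\in\Omega$.
So the continuous functions $\bar v\mapsto\diam\phi_{\bar v}(0,-k,X)$ decrease
to zero on $\Omega$. By Dini's theorem they do so uniformly, which gives the
uniform ESP.

(iii) Necessity is in Lemma~\ref{Lemma_Basic}. For sufficiency, choose times
satisfying \eqref{eqn_omega}, and take $L,J,\eta$ from Lemma~\ref{Lemma_Merge}
with $C=\emptyset$. As $X$ is compact and connected, there is $\nu$ such that
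any two states are joined by a chain in $X$ of at most $\nu$ steps, each shorter
than $\eta$. Fix $n$ and $\epsilon>0$. By equicontinuity, for large $j$ every
input in $T_r(\bar u)$ that agrees with $\bar u$ from time $t_j+L$ on changes
each response in $\mathcal R_n$ by at most $\epsilon$. For large $j$,
Lemma~\ref{Lemma_Merge} then gives
$|\phi_{\bar u}(n,t_j,y)-\phi_{\bar u}(n,t_j,y')|\le2\epsilon$ whenever
$|y-y'|<\eta$. Hence $\diam X_n(\bar u)\le2\nu\epsilon$, and $\nu$ does not
depend on $\epsilon$.
\end{proof}

The harmful perturbations need not be designed. Random noise supplies them.

\begin{Corollary} \label{Cor_Noise}
Let $g$ be steerable with $U=\R^M$, and let $\bar u$ be a stationary ergodic
input for which the ESP fails with positive probability. There is $\delta>0$
such that the following holds for every $r>0$. If the $\xi_n$ are independent of
each other and of $\bar u$, and uniform on the ball of radius $r$ about $0$,
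then almost surely
\begin{equation} \label{eqn_noise}
\sup_{m\le n,\ x\in X}
|\phi_{\bar u+\bar\xi}(n,m,x)-\phi_{\bar u}(n,m,x)|>\delta
\end{equation}
for a set of times $n\ge0$ of positive density.
\end{Corollary}

\begin{proof}
By Theorem~\ref{Thm_2}(i) there is $\delta>0$ such that
$\inf_r\mu_0(\bar u,r)>\delta$ with positive probability. For each such
$\bar u$, the set of $\bar\xi$ satisfying \eqref{eqn_noise} with $n=0$ is open
and meets the support of the law of the noise. So \eqref{eqn_noise} has positive
probability at $n=0$. The pair $(\bar u,\bar\xi)$ is ergodic, being the product
of an ergodic process and a mixing one, and Birkhoff's theorem applies.
\end{proof}

It remains to show that RNNs are steerable. A \emph{synchrony subspace} of
$\R^N$ is the span of a set of vectors with entries in $\{0,1,-1\}$ and pairwise
disjoint supports. Such subspaces are familiar from coupled cell networks (e.g.,
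\cite{AD}). We call $B$ \emph{synchrony-free} if it is invertible and there is
no subspace $\Delta\neq\{0\},\R^N$ such that $B^n\Delta$ is a synchrony subspace
for all $n\ge0$. This is a finite check, as there are finitely many synchrony
subspaces. The last theorem is the formal version of {\bf (R3)}.

\begin{Theorem}[Steerability of recurrent networks] \label{Thm_3}
Let $g$ be the RNN \eqref{eqn_RNN} with $A\ne0$, $\alpha\ne0$ and $B$
synchrony-free. For every sequence $\omega$ in $\R^M$, only finitely many states
in $X$ are singular. The network is steerable, and all conclusions of
Theorem~\ref{Thm_2} and Corollary~\ref{Cor_Noise} hold for it.
\end{Theorem}

Albertini and Dai Pra \cite{ADP} characterized forward accessibility of RNNs, a
property for which one is free to choose the input. Here the input is prescribed
and arbitrary, so we vary the initial state instead. The tool is the following
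case of Ax's theorem \cite[Theorem 3]{Ax}. Let $\mathcal M$ be the field of
fractions of the ring of real-analytic functions on $(-1,1)$.

\begin{quote}
{\bf Ax--Schanuel theorem.} \emph{If $q\ge1$ and the real-analytic functions
$f_1,\dots,f_q$ on $(-1,1)$ are linearly independent over $\Q$ modulo constants,
then the subfield $\R(f_1,\dots,f_q,e^{f_1},\dots,e^{f_q})$ of $\mathcal M$ has
transcendence degree at least $q+1$ over $\R$.}
\end{quote}

We prove Theorem~\ref{Thm_3} after two lemmas. Step 4 of the first one is akin
to the fact, used in identifying networks from their outputs, that oddness is
the only nontrivial affine symmetry of $\tanh$ (see \cite{VB}).

\begin{Lemma}[Neurons become algebraically independent] \label{Lemma_Indep}
Let $B$ be synchrony-free, let $b_0,b_1,\dots\in\R^N$ be arbitrary, and let
$x_0:(-1,1)\to\R^N$ be real-analytic and nonconstant. Define $z_n=Bx_n+b_n$ and
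$x_{n+1}=\tanh z_n$. There is $n_1$ such that the coordinate functions
$x_{n,i}$, with $n>n_1$ and $1\le i\le N$, are algebraically independent over
$\R$.
\end{Lemma}

\begin{proof}
Let $V_n$ be the $\Q$-span of the real constants and of the functions $z_{l,i}$
with $l<n$. Let $F_n\subset\mathcal M$ be the field generated over $\R$ by the
coordinates of $x_0$ and all $e^f$ with $f\in V_n$. Since $\tanh z$ is a
rational function of $e^z$, the coordinates of $x_l$ and $z_l$ lie in $F_n$ for
$l\le n$. In particular,
\begin{equation} \label{eqn_VF}
V_{n+1}\subset F_n.
\end{equation}
Choose $J_n\subset\{1,\dots,N\}$ such that the $z_{n,j}$ with $j\in J_n$ form a
basis of $V_{n+1}/V_n$, and put $k_n=|J_n|$.

\emph{Step 1: for all large $n$, the functions $x_{n+1,j}$ with $j\in J_n$ are
algebraically independent over $F_n$.} Every $e^f$ with $f\in V_{n+1}$ has a
positive integer power in the field
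\[
F_n(e^{2z_{n,j}}:j\in J_n)=F_n(x_{n+1,j}:j\in J_n).
\]
So $F_{n+1}$ is algebraic over this field, and $\trdeg(F_{n+1}/F_n)\le k_n$. The
integers
\[
\trdeg(F_n/\R)-\dim_\Q(V_n/\R)
\]
are therefore nonincreasing in $n$. They are nonnegative by the Ax--Schanuel
theorem, since $F_n$ contains $f$ and $e^f$ for all $f\in V_n$. Hence they are
eventually constant. From then on $\trdeg(F_{n+1}/F_n)=k_n$, which is the claim.

\emph{Step 2: $k_n\ge1$ for infinitely many $n$.} Otherwise
$(\bigcup_nV_n)/\R$ has finite dimension. Let $W_m$ be the $\Q$-span of the
constants and of the $z_{n,i}$ with $n\ge m$. These spaces decrease, so
$W_m=W_{m+1}$ for some $m$. Put $q=\dim_\Q(W_m/\R)$. As $B$ and $\tanh$ are
injective, $z_m$ is nonconstant, so $q\ge1$. The field $\R(e^f:f\in W_m)$ has
transcendence degree at most $q$. It contains the coordinates of
$z_{n+1}=B\tanh z_n+b_{n+1}$ for all $n\ge m$, and hence contains
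$W_{m+1}=W_m$. This contradicts the Ax--Schanuel theorem.

\emph{Step 3: $k_n$ is eventually constant.} In the real vector space
$\mathcal M/F_n$, let $Y_n$ be the real span of the coordinates of $x_{n+1}$.
For large $n$, Step 1 gives $\dim Y_n\ge k_n$. Since $B$ is invertible, $Y_n$ is
also spanned by the coordinates of $z_{n+1}$. By \eqref{eqn_VF} those indexed by
$J_{n+1}$ suffice. Thus
\[
k_n\le\dim Y_n\le k_{n+1}\le N.
\]
With Step 2, this gives $k\ge1$ and $n_1$ such that, for all $n\ge n_1$, Step 1
applies, $k_n=k$, and the $x_{n+1,j}$ with $j\in J_n$ form a basis of $Y_n$.

\emph{Step 4: for $n\ge n_1$ and each $i$, either $z_{n,i}\in V_n$ or
$z_{n,i}=\pm z_{n,j}$ for some $j\in J_n$.} Write $y_j=x_{n+1,j}$ for
$j\in J_n$. By Step 3, $\ell:=x_{n+1,i}$ is a polynomial of degree at most one
in the $y_j$ over $F_n$. Suppose $z_{n,i}\notin V_n$. Then
$pz_{n,i}=f+\sum_jp_jz_{n,j}$ with $f\in V_n$, an integer $p\ge1$, and integers
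$p_j$ that are not all zero. The identity $e^{2z}=(1+\tanh z)/(1-\tanh z)$ gives
\[
\Big(\frac{1+\ell}{1-\ell}\Big)^p
=e^{2f}\prod_{j\in J_n}\Big(\frac{1+y_j}{1-y_j}\Big)^{p_j}.
\]
By Step 1 we may treat the $y_j$ as indeterminates over $F_n$ and use unique
factorization. The right side is not in $F_n$, so $\ell$ has degree one, and
$1+\ell$ and $1-\ell$ are non-associate primes. The $1\pm y_j$ are pairwise
non-associate primes as well. Hence exactly one $p_j$ is nonzero. If $\theta$ is
its sign, then
\[
1+\ell=\gamma(1+\theta y_j),\qquad1-\ell=\gamma'(1-\theta y_j)
\]
with $\gamma,\gamma'\in F_n$. Adding the two equations gives
$\gamma=\gamma'=1$. So $x_{n+1,i}=\theta x_{n+1,j}$, and therefore
$z_{n,i}=\theta z_{n,j}$.

\emph{Step 5: $k=N$.} For $n\ge n_1$ and $j\in J_n$, let $s_{n,j}\in\R^N$ have
$i$th entry $\pm1$ if $z_{n,i}=\pm z_{n,j}$, and $0$ otherwise. These $k$
vectors are nonzero and have disjoint supports, so they span a synchrony
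subspace $\Delta_n$ of dimension $k$. By Step 4,
\begin{equation} \label{eqn_sync}
z_n-\sum_{j\in J_n}z_{n,j}\,s_{n,j}\in V_n^N,\qquad
x_{n+1}-\sum_{j\in J_n}x_{n+1,j}\,s_{n,j}\in F_n^N.
\end{equation}
Let $\zeta\in\R^N$ be orthogonal to $\Delta_{n+1}$. The first relation in
\eqref{eqn_sync} at $n+1$, together with \eqref{eqn_VF}, gives
$\zeta\cdot z_{n+1}\in F_n$. Since $z_{n+1}=Bx_{n+1}+b_{n+1}$, the second
relation gives
\[
\sum_{j\in J_n}(\zeta\cdot Bs_{n,j})\,x_{n+1,j}\in F_n.
\]
By Step 1 all the coefficients vanish. Thus $B\Delta_n\subset\Delta_{n+1}$, with
equality because both sides have dimension $k$. Since $B$ is synchrony-free and
$k\ge1$, we conclude that $k=N$.

For each $n\ge n_1$, all $N$ coordinates of $x_{n+1}$ are now algebraically
independent over $F_n$, a field containing the coordinates of $x_0,\dots,x_n$.
The lemma follows.
\end{proof}

\begin{Lemma} \label{Lemma_Span}
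Let $B$ be synchrony-free and $0\ne a\in\R^N$. There are $L\ge0$ and real
diagonal matrices $D_1,\dots,D_L$ such that
\begin{equation} \label{eqn_span}
[\,a,\ BD_La,\ BD_LBD_{L-1}a,\ \dots,\ BD_L\cdots BD_1a\,]
\end{equation}
has rank $N$.
\end{Lemma}

\begin{proof}
Consider the column spaces of all matrices \eqref{eqn_span} with invertible
diagonal $D_l$. Each contains $a$. If $P$ is one of them, then so is $BDP+\R a$
for every invertible diagonal $D$. Let $\mathcal P$ consist of those of largest
dimension, and let $Q$ be their intersection. For $P\in\mathcal P$, maximality
gives $BDP=BDP+\R a\in\mathcal P$. Hence $Q\subset BDQ$, and so $Q=BDQ$. Taking
$D=I$ gives $BQ=Q$, and then $DQ=Q$ for all invertible diagonal $D$. Thus $Q$ is
spanned by coordinate vectors. It is a $B$-invariant synchrony subspace
containing $a$, so $Q=\R^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_3}]
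Since $\alpha B$ is synchrony-free, we may take $\alpha=1$. Condition (S2) holds
because $A\ne0$, and (S1) will follow from the finiteness claim.

Fix $\omega$. Its singular states are the common zeros of a family $\mathcal F$
of real-analytic functions of $x\in\R^N$, namely the $N\times N$ minors of the
derivatives of $w\mapsto g_w(x)$ at the initial segments of $\omega$. Suppose
infinitely many singular states lie in $X$, and let $x^*$ be an accumulation
point of them. The ring of analytic germs at $x^*$ is Noetherian, so the ideal
generated by $\mathcal F$ is generated by finitely many members of $\mathcal F$.
Their common zero set accumulates at $x^*$. By the curve selection lemma for
semianalytic sets \cite{Loj}, there is a nonconstant real-analytic arc
$x_0:(-1,1)\to\R^N$ with $x_0(0)=x^*$ on which these members vanish. For each
$f\in\mathcal F$, the function $f\circ x_0$ then vanishes near $0$, and so
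vanishes identically. Thus every point of the arc is singular.

Apply Lemma~\ref{Lemma_Indep} to this arc with $b_n=A\omega_n+b$. Let $H_n$ be
the diagonal matrix with entries $\tanh'(z_{n,i})=1-x_{n+1,i}^2>0$. The diagonal
entries of the $H_n$ with $n\ge n_1$ are algebraically independent over $\R$.
Let $a$ be a nonzero column of $A$, take $L$ from Lemma~\ref{Lemma_Span}, and
put $n=n_1+L$. The derivatives of $x_{n+1}$ with respect to the corresponding
input coordinate at times $n,n-1,\dots,n_1$ are the columns of
\[
H_n\,[\,a,\ BH_{n-1}a,\ \dots,\ BH_{n-1}\cdots BH_{n_1}a\,].
\]
By Lemma~\ref{Lemma_Span}, some $N\times N$ minor of the bracket is a nonzero
real polynomial in the diagonal entries of $H_{n_1},\dots,H_{n-1}$. By algebraic
independence it is nonzero at some point of the arc. As $H_n$ is invertible,
that point is regular, a contradiction.
\end{proof}

We finish with a sufficient condition for the hypothesis on $B$, which covers
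sparse as well as dense reservoirs.

\begin{Lemma} \label{Lemma_Generic}
Let $B$ be invertible, and suppose some power of the matrix $(|B_{ij}|)$ has all
entries positive. Suppose that no sum $\sum\pm B_{ij}$ over a nonempty set of
positions of nonzero entries vanishes. Then $B$ is synchrony-free. In
particular, every invertible matrix outside the finitely many hyperplanes
$\sum\theta_{ij}B_{ij}=0$, where the $\theta_{ij}\in\{0,1,-1\}$ are not all
zero, is synchrony-free.
\end{Lemma}

\begin{proof}
Suppose $\Delta\ne\{0\}$ and every $B^n\Delta$ is a synchrony subspace. Let
$s_n$ be the sum of the disjointly supported vectors spanning $B^n\Delta$, and
let $I_n$ be its support. Put
$I_n'=\{i:B_{ij}\ne0\text{ for some }j\in I_n\}$. By hypothesis, the numbers
$|(Bs_n)_i|$ with $i\in I_n'$ are nonzero and pairwise distinct. Since
$Bs_n\in B^{n+1}\Delta$, we get $I_n'\subset I_{n+1}$. The assumption on
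$(|B_{ij}|)$ then gives $I_n'=\{1,\dots,N\}$ for large $n$. The only synchrony
subspace containing a vector whose coordinates have distinct nonzero moduli is
$\R^N$. Hence $\Delta=\R^N$.
\end{proof}

\section{Consequences and Discussion} \label{Sec_Discussion}

For a $\tanh$ network with a typical reservoir, memory-loss is the only way to
be robust to input noise from all initial states. This holds for periodic inputs
and for almost every realization of any stationary signal, whether
quasi-periodic, chaotic or random. The proofs use only inputs close to the given
one, so it does not matter whether the hardware can deliver signals large enough
to saturate its neurons. Corollary~\ref{Cor_Noise} accounts for sensitivity of
the kind seen in \cite[Fig.~3]{M20}: once the ESP fails, reducing the noise may
make discrepancies of size $\delta$ rarer, but cannot remove them. The same
figure shows a network that is robust without the ESP, though only from some
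initial states. By Theorems~\ref{Thm_2} and \ref{Thm_3}, for a synchrony-free
reservoir and such inputs this robustness cannot be uniform over initial states.

The results also bear on the edge-of-criticality. The condition on $B$ does not
involve $\alpha$. For a periodic input, therefore, the set of $\alpha\ne0$ at
which the network has the ESP is exactly the set at which it is noise-stable.
Noise-stability is lost across every ESP threshold, including those called soft
in \cite{M20}, where the encoding varies continuously with $\alpha$.

Our instability is a worst case over initial states, and we give no lower bound
for its size. The proof of Theorem~\ref{Thm_3} uses the relation between $\tanh$
and the exponential, and does not cover other activations or leaky neurons. We
also do not know whether, for these networks, the equivalence in
Theorem~\ref{Thm_2}(i) holds for every bounded input. By
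Lemma~\ref{Lemma_Core}, an exception would have to be noise-stable at time $0$
while admitting no common modulus of stability along any sequence of times
tending to $-\infty$.

\end{document}
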